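# Classification of the Dualities between Compactly Supported Laws and Tight Costs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Probability calculus has a min-plus counterpart, in which laws become costs, image measures become partial minimizations, and convolution becomes inf-convolution. Akian, Quadrat and Viot [1] developed this analogy and accounted for it by the Cramér transform, which carries the first calculus into the second. This raises the question of which other maps do the same, and of what distinguishes the Cramér transform among them.

We call a *duality* any map from compactly supported laws on the spaces $\mathbb R^d$, $d\ge1$, to tight costs which commutes with linear images and turns convolution into inf-convolution. The costs need not be convex. The map need not be continuous, monotone or measurable. The main result, Theorem 2.3, describes all dualities by a formula of Lévy–Khintchine type with unique parameters. Every duality is the inf-convolution of two factors. The first is a mixture of rescaled Cramér transforms and of their Gaussian limit. The second is a constraint, possibly nonconvex, built from a Minkowski series of dilates of the support.

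It follows that the positive multiples of the Cramér transform are the only dualities compatible with conditioning, apart from those whose costs take only the values $0$ and $+\infty$. It also follows that dualities produce costs of order $p$ exactly when $p\ge2$. We show that the only morphism in the opposite direction, defined on all tight costs, is trivial. For dualities whose costs are minimal at the mean, we extend the classification to laws with all exponential moments and to laws with a finite $p$-th moment.

The proof builds one decision space on which all bounded random variables become decision variables. A decision of finite cost turns out to be a signed measure. Its absolutely continuous part is responsible for the first factor and its singular part for the second.

Earlier work is discussed in the notes which close the paper.

## 2 Cost Densities and Dualities

**Definition 2.1.** A *tight cost density* on $\mathbb R^d$ is a function $c:\mathbb R^d\to[0,+\infty]$ such that $\inf c=0$ and the sets $\{c\le t\}$, $t<+\infty$, are compact. Its image by a linear map $A$, its inf-convolution with $c'$, and its Fenchel transform are
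$$Ac(y)=\inf_{Ax=y}c(x),\qquad (c\,\square\,c')(z)=\inf_{x+y=z}[c(x)+c'(y)],\qquad \mathcal F(c)(\theta)=\sup_x[\langle\theta,x\rangle-c(x)].$$

The first two functions are again tight cost densities, and the infima are attained when they are finite. We denote by $\chi_K$ the function equal to $0$ on $K$ and to $+\infty$ elsewhere, and we write $\chi_x$ for $\chi_{\{x\}}$. Random variables are defined on $\Omega=[0,1]$ with Lebesgue measure $\mathbb P$.

**Definition 2.2.** A *duality* $T$ associates a tight cost density $T(\mu)$ on $\mathbb R^d$ with each compactly supported probability measure $\mu$ on $\mathbb R^d$, for every $d\ge1$, subject to two conditions. Writing $c_X=T(\mu)$ when $X$ has law $\mu$, they are:

1. $c_{AX}=Ac_X$ for every linear map $A:\mathbb R^d\to\mathbb R^k$;
2. $c_{X+Y}=c_X\,\square\,c_Y$ when $X$ and $Y$ are independent.

The Cramér transform $\mathcal C$, given by $c_X=\mathcal F(\theta\mapsto\log\mathbb Ee^{\langle\theta,X\rangle})$, is the basic example.

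Put $X^\circ=X-\mathbb EX$, and let $S_X$ be the support of the law of $X^\circ$. For a bounded real variable $X$ and $a\in\overline{\mathbb R}=[-\infty,+\infty]$, define
$$\psi_a(X)=\frac{1+|a|}{a^2}\log\mathbb Ee^{aX^\circ},\quad \psi_0(X)=\tfrac12\operatorname{Var}X,\quad\psi_{+\infty}(X)=\max X^\circ,\quad\psi_{-\infty}(X)=-\min X^\circ .$$
Here max and min denote essential bounds. The function $a\mapsto\psi_a(X)$ is continuous on $\overline{\mathbb R}$, and it is strictly positive unless $X$ is constant. Each $\psi_a$ is additive for independent sums.

**Theorem 2.3.** *A map $T$ is a duality if and only if there exist*

- *numbers $\kappa\in\mathbb R$ and $\gamma_+,\gamma_-\ge0$,*
- *a finite positive measure $\rho$ on $\mathbb R$,*
- *an at most countable, possibly empty, family $(\alpha_i)$ of nonzero reals with $\sum_i|\alpha_i|<\infty$,*

*such that for every bounded random vector $X$*
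$$c_X=\mathcal F(\varphi_X)\ \square\ \chi_{\kappa\mathbb EX+K_X},\tag{2.1}$$
*where*
$$\varphi_X(\theta)=\int_{\mathbb R}\psi_a(\langle\theta,X\rangle)\,\rho(da),\qquad K_X=\sum_i\alpha_iS_X+\gamma_+\operatorname{conv}S_X-\gamma_-\operatorname{conv}S_X .$$
*The parameters are unique, up to the order of the $\alpha_i$.*

Sums of sets are Minkowski sums, so that $\sum_i\alpha_iS=\{\sum_i\alpha_ix_i : x_i\in S\}$. We prove sufficiency in this section. Necessity and uniqueness occupy Sections 3 to 5.

Table 1: Some dualities with $\kappa=1$. Parameters not shown are zero or absent.

| Parameters | $c_X$ |
|---|---|
| none | $\chi_{\mathbb EX}$ |
| $\rho=\delta_{1/h}/(1+h)$, $h>0$ | $h$ times the Cramér transform |
| $\rho=\delta_0$ | Cramér transform of the Gaussian law with the mean and covariance of $X$ |
| $\gamma_+=1$ | $\chi$ of the convex hull of the support |
| $\alpha_1=1$ | $\chi$ of the support |
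| $\alpha_i=2\cdot3^{-i}$, $i\ge1$ | $\chi$ of the triadic Cantor set, if $X$ has support $\{0,1\}$ |

We write $c^\rho_X=\mathcal F(\varphi_X)$ and, for real $Y$, $\Phi_\rho(Y)=\int_{\mathbb R}\psi_a(Y)\rho(da)$.

**Lemma 2.4.**

1. *The function $\varphi_X$ is finite, convex and differentiable, and $c^\rho_X$ is a tight cost density which vanishes only at $0$.*
2. *If $c$ is lower semicontinuous (l.s.c.) and $c\le c^\rho_X$ on the range of $\nabla\varphi_X$, then $c\le c^\rho_X$ everywhere.*
3. *For each real $\lambda$, $\Phi_\rho(\lambda1_B)\to0$ as $\mathbb P(B)\to0$.*

*Proof.* Suppose $|X^\circ|\le R$, and let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,X^\circ\rangle}$. Then $|\nabla\Lambda(\theta)|\le\min(R,R^2|\theta|)$. The convex function $\theta\mapsto\psi_a(\langle\theta,X\rangle)$ therefore has a gradient bounded by $2\max(R,R^2|\theta|)$, uniformly in $a\in\mathbb R$. This function and its gradient vanish at $0$. Dominated convergence gives the properties of $\varphi_X$, and those of $c_X^\rho$ follow. It also gives point 3, since $\psi_a(\lambda1_B)\to0$ for each finite $a$.

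The range of $\nabla\varphi_X$ contains the relative interior of the domain of $c^\rho_X$ [15, Theorems 23.4 and 23.5]. At any point of this domain, $c_X^\rho$ is the limit of its values along a segment coming from the relative interior [15, Theorem 7.5]. This proves point 2. □

*Proof of sufficiency in Theorem 2.3.* We have $\varphi_{AX}=\varphi_X\circ A^{\mathsf T}$, and $\varphi_{X+Y}=\varphi_X+\varphi_Y$ for independent variables. Convex tight cost densities are determined by their Fenchel transforms, so $X\mapsto c_X^\rho$ is a duality.

Similarly $S_{AX}=AS_X$, and $S_{X+Y}=S_X+S_Y$ for independent variables. The compact sets $K_X$ inherit both identities, so the second factor in (2.1) is a duality. Finally, the inf-convolution of two dualities is a duality. □

## 3 The Decision Space of a Duality

Fix a duality $T$.

**Lemma 3.1.**

1. *If $AX=0$ almost surely and $c_X(x)<\infty$, then $Ax=0$.*
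2. *If $X$ and $Y$ are independent, then $c_{(X,Y)}(x,y)=c_X(x)+c_Y(y)$.*
3. *There is a real $\kappa$ such that $T(\delta_x)=\chi_{\kappa x}$ for all $x$.*

*Proof.* The zero map gives $T(\delta_0)=\chi_0$, which implies point 1. For point 2, write $(X,Y)=(X,0)+(0,Y)$. Since $T(\delta_1)\,\square\,T(\delta_{-1})=\chi_0$, the domain of $T(\delta_1)$ is a single point $\kappa$. Taking linear images gives point 3. □

Replacing $c_X$ by $c_X(\cdot+\kappa\mathbb EX)$ gives another duality. **Until the end of Section 5 we assume $\kappa=0$.** Then $c_X=c_{X^\circ}$.

Let $U$ be the set of all linear forms on $L^\infty(\Omega)$, with the topology of pointwise convergence. A form $q$ acts on random vectors coordinate by coordinate. Define
$$J(q)=\sup_Xc_X(q(X)),$$
where $X$ runs over bounded random vectors of all dimensions. The next result shows that $c_X$ is the cost of the decision variable $q\mapsto q(X)$ on the space $U$ with cost density $J$.

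**Proposition 3.2.** *Let $(X_i)$ be a finite or countable family of independent bounded random vectors, and suppose that $t=\sum_ic_{X_i}(x_i)$ is finite. Then there is $q\in U$ with $J(q)=t$ and $q(X_i)=x_i$ for all $i$. In particular,*
$$\{c_X\le t\}=\{q(X):J(q)\le t\}\qquad\text{for all }X\text{ and }t\ge0.\tag{3.1}$$

*Proof.* First take a single vector $X$, with $c_X(x)=t$. The product $\Pi=\prod_{Y\in L^\infty}\{c_Y\le t\}$ is a compact set of maps $q:L^\infty\to\mathbb R$. For each bounded random vector $Y$, consider the closed set
$$\Pi_Y=\{q\in\Pi:\ q(X)=x,\ c_{(X,Y)}(x,q(Y))\le t\}.$$

Since $c_X$ is an image of $c_{(X,Y)}$, there is $y$ with $c_{(X,Y)}(x,y)=t$. By Lemma 3.1(1), equal coordinates of $(X,Y)$ receive equal values in $(x,y)$. Thus $\Pi_Y$ is not empty. Moreover $\Pi_{(Y,Y')}\subset\Pi_Y\cap\Pi_{Y'}$, so by compactness some $q$ lies in every $\Pi_Y$. This $q$ is linear, by Lemma 3.1(1) applied to $(Y_1,Y_2,\lambda Y_1+Y_2)$, and $J(q)=t$.

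For a finite family, apply this case to $(X_1,\dots,X_n)$ and use Lemma 3.1(2). For an infinite family, take a cluster point $q$ of the forms so obtained in $\{J\le t\}$, which is a closed subset of $\Pi$. Then $q(X_i)=x_i$ for all $i$, and $J(q)$ is at least every partial sum of the series. □

For real $X$, put
$$N_t(X)=\max\{x:c_X(x)\le t\}=\max_{J(q)\le t}q(X).$$
This functional is finite and sublinear, and it depends only on the law of $X^\circ$. We write $X\preceq Y$ for the convex order, that is, $\mathbb Eg(X)\le\mathbb Eg(Y)$ for all convex $g$.

**Proposition 3.3.** *There is a constant $C_t$ such that $N_t(X)\le C_t\|X\|_\infty$. Moreover, $X\preceq Y$ implies $N_t(X)\le N_t(Y)$.*

*Proof.* Suppose $\mathbb EX=0$ and $|X|\le1$. A centered law is a mixture of centered laws with at most two values [9, Chapter 14]. Hence $X$ has the law of $\lambda(1_{\xi<p}-p)$, where $(\lambda,p)$ is random in $[0,2]\times[0,1]$ and $\xi$ is an independent uniform variable on $[0,1]$.

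The variable $\xi'=\xi-p+1_{\xi<p}$ is also uniform and independent of $(\lambda,p)$, and
$$\lambda(1_{\xi<p}-p)=\lambda(\xi'-\tfrac12)+\lambda(\tfrac12-\xi).$$
Therefore $N_t(X)\le N_t(\lambda V)$, where $V$ is uniform on $[-1,1]$ and independent of $\lambda$.

Let $W$ be uniform on the unit sphere of $\mathbb R^3$ and independent of $\lambda$. Its scalar product with any unit vector has the law of $V$. With $u_\pm=(\lambda/2,\pm\sqrt{1-\lambda^2/4},0)$ we have $\lambda W_1=\langle u_+,W\rangle+\langle u_-,W\rangle$. Thus $N_t(\lambda V)\le2N_t(V)$, and we can take $C_t=4N_t(V)$.

Now let $X\preceq Y$. By Strassen's theorem [18], we may assume $\mathbb E(Y|X)=X$. Using conditional quantiles, we may further assume $Y=g(X,\xi)$, where $\xi$ is uniform and independent of $X$, and $g(x,\cdot)$ is nondecreasing with integral $x$.

The variables $g(X,\xi+k/n\bmod1)$, $0\le k<n$, all have the law of $Y$. Their average is a Riemann sum of a monotone function, so it differs from $X$ by at most $2\|Y\|_\infty/n$. Hence $N_t(X)\le N_t(Y)+2C_t\|Y\|_\infty/n$ for every $n$. □

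## 4 The Characteristic Function of a Duality

For real $X$, put
$$\Phi(X)=\mathcal F(c_X)(1)=\sup_{t\ge0}[N_t(X)-t].$$
For a vector $X$ we then have $\mathcal F(c_X)(\theta)=\Phi(\langle\theta,X\rangle)$. The functional $\Phi$ vanishes on constants, is nondecreasing for $\preceq$, and is additive for independent sums. Its values lie in $[0,+\infty]$. A tight cost may grow arbitrarily slowly, so finiteness has to be proved.

**Lemma 4.1.** *The functional $\Phi$ is finite. Consequently each $c_X$ grows superlinearly, and the supremum defining $\mathcal F(c_X)(\theta)$ is attained.*

*Proof.* Let $\varepsilon$ be a symmetric random sign, and let $\Sigma_n$ be a sum of $n$ independent copies of $\varepsilon$, with $n$ odd. Put $m_n=\mathbb E|\Sigma_n|$, which tends to infinity. Conditioning on the sign of $\Sigma_n$ gives $m_n\varepsilon\preceq\Sigma_n$. Hence
$$\mathbb EX=0,\ |X|\le m_n\quad\Longrightarrow\quad X\preceq m_n\varepsilon\preceq\Sigma_n.\tag{4.1}$$

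Fix $n$ with $m_n\ge2$, and let $r(t)=N_t(\varepsilon)$. This function is nonnegative and nondecreasing, and
$$2r(t)\le N_t(\Sigma_n)\le\sup\Big\{\sum_{i=1}^nr(t_i):t_i\ge0,\ \sum_it_i\le t\Big\}.$$
Let $M=\sup_{1\le t\le\tau}r(t)/t$, which is finite. On $[0,\tau]$ we have $r(t)\le r(1)+Mt$. The preceding inequality gives $2M\le nr(1)+M$, so $M\le nr(1)$ for every $\tau\ge1$.

Thus $r(t)\le C(1+t)$ for some $C>0$, and $\Phi(\varepsilon/C)\le1$. By (4.1), any bounded $X$ satisfies $X^\circ\preceq\Sigma_k/C$ for some $k$. Then $\Phi(X)\le k$. □

Put $k_a(X)=a^{-1}\log\mathbb Ee^{aX}$, with $k_0(X)=\mathbb EX$, $k_{+\infty}(X)=\max X$ and $k_{-\infty}(X)=\min X$.

**Theorem 4.2.** *Let $X$ and $Y$ be bounded real variables with $k_a(X)<k_a(Y)$ for all $a\in\overline{\mathbb R}$. Then there is a bounded variable $Z$, independent of $X$ and $Y$, such that $\mathbb P(X+Z>u)\le\mathbb P(Y+Z>u)$ for all $u$.*

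*Proof.* See Mu, Pomatto, Strack and Tamuz [13, Theorem 6], and also [2, 4]. □

**Lemma 4.3.** *If $\psi_a(X)\le\psi_a(Y)$ for all $a\in\overline{\mathbb R}$, then $\Phi(X)\le\Phi(Y)$.*

*Proof.* We may center $X$ and $Y$. Suppose first that all the inequalities are strict.

The function $h(u)=\mathbb P(Y>u)-\mathbb P(X>u)$ has integral zero and vanishes outside $[\min Y,\max Y]$. It is negative on $(\min Y,\min X)$ and positive on $(\max X,\max Y)$. Put $\delta=\int h^+>0$, and let $X'$ and $Y'$ have densities $h^-/\delta$ and $h^+/\delta$. Then $\min X'<\min Y'$ and $\max X'<\max Y'$. Integration by parts gives
$$\delta(\mathbb Ee^{aY'}-\mathbb Ee^{aX'})=\frac{\mathbb Ee^{aY}-\mathbb Ee^{aX}}a,\qquad\delta(\mathbb EY'-\mathbb EX')=\frac{\mathbb EY^2-\mathbb EX^2}2 .$$
So Theorem 4.2 applies to $X'$ and $Y'$. Taking the resulting $Z$ independent of all four variables, we obtain
$$\mathbb E(Y+Z-u)^+-\mathbb E(X+Z-u)^+=\mathbb E\int_{u-Z}^\infty h=\delta\,[\mathbb P(Y'+Z>u)-\mathbb P(X'+Z>u)]\ge0 .$$
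As the means are equal, $X+Z\preceq Y+Z$. Since $\Phi(Z)$ is finite, $\Phi(X)\le\Phi(Y)$.

In the general case, compare a sum of $n$ independent copies of $X$ with the sum of $\varepsilon$ and $n$ copies of $Y$, all independent. The inequalities are now strict, so $n\Phi(X)\le n\Phi(Y)+\Phi(\varepsilon)$ for every $n$. □

**Proposition 4.4.** *There is a unique finite positive measure $\bar\rho$ on $\overline{\mathbb R}$ such that $\Phi(X)=\int\psi_a(X)\bar\rho(da)$ for all bounded real $X$.*

*Proof.* The functions $a\mapsto[\psi_a(X)-\psi_a(Y)]/n$ form a rational vector subspace of $C(\overline{\mathbb R})$. Assign to such a function the number $[\Phi(X)-\Phi(Y)]/n$. By additivity and Lemma 4.3, this defines a positive $\mathbb Q$-linear form.

The subspace contains the strictly positive function $a\mapsto\psi_a(\varepsilon)$. The form is therefore bounded, and it extends to a positive linear form on the closure, which is a real subspace. The M. Riesz extension theorem extends it positively to $C(\overline{\mathbb R})$. This gives $\bar\rho$.

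For uniqueness, fix $b>0$, and let $X_n=n1_{B_n}$ with $\mathbb P(B_n)=e^{-bn}$. Then $\psi_a(X_n)/n$ tends to $0$ for $a\le0$, to $(1+a)(a-b)^+/a^2$ for $0<a<\infty$, and to $1$ for $a=+\infty$.

These functions are uniformly bounded. For $|a|\ge b/2$ they are at most $1+2/b$. For $|a|\le b/2$, use
$$\log\mathbb Ee^{aX_n^\circ}\le e^{-bn}(e^{an}-1-an)\le\tfrac12a^2n^2e^{-bn/2}.$$
Thus $\Phi$ determines the function
$$b\longmapsto\bar\rho\{+\infty\}+\int_{(0,\infty)}(a-b)^+\frac{1+a}{a^2}\,\bar\rho(da).$$
Its second derivative and its limit at infinity determine $\bar\rho$ on $(0,+\infty]$. The variables $-X_n$ determine $\bar\rho$ on $[-\infty,0)$. Finally $\Phi(\varepsilon)$ determines $\bar\rho\{0\}$. □

From now on, $\rho$ is the restriction of $\bar\rho$ to $\mathbb R$, and $\beta_\pm=\bar\rho\{\pm\infty\}$. For centered real $Y$ we have
$$\Phi(Y)=\Phi_\rho(Y)+\beta_+\max Y-\beta_-\min Y.\tag{4.2}$$

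## 5 Singular Decisions and the Set of Optima

Formula (4.2) determines only the convex hull of $c_X$. We now recover $c_X$ itself. All random vectors in this section are centered, and we write $O_X=\{c_X=0\}$.

Identify $L^\infty(\Omega)$ with $C(\widehat\Omega)$, where $\widehat\Omega$ is the compact Stone space of the measure algebra. Events correspond to the sets which are both open and closed. For any Radon measure on $\widehat\Omega$, these sets approximate all Borel sets in measure.

By Proposition 3.3, a form $q$ with $J(q)<\infty$ is continuous, so it is a signed Radon measure on $\widehat\Omega$. Its Lebesgue decomposition with respect to $\mathbb P$ reads
$$q(X)=\mathbb E(fX)+s(X),\qquad f\in L^1(\Omega),\quad s\text{ singular}.$$
For every $\eta>0$ there is an event $H$ with $\mathbb P(H)<\eta$ and $|s|(H^c)<\eta$. Below, $q$ always has finite cost, and $f$ and $s$ denote its two parts.

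Let $\alpha_i$ be the signed point masses of $s$. Let $\gamma_\pm$ be the total masses of the positive and negative parts of its diffuse component. For a nonempty compact set $S\subset\mathbb R^d$, define the compact set
$$s[S]=\sum_i\alpha_iS+\gamma_+\operatorname{conv}S-\gamma_-\operatorname{conv}S .$$

**Lemma 5.1.** *The set $s[S]$ is the closure of the set of sums $\sum_js(B_j)x_j$, where $(B_j)$ is a finite partition into events and $x_j\in S$. In particular $s(X)\in s[S_X]$.*

*Proof.* Such a sum is the integral of an $S$-valued function against $s$, so it belongs to $s[S]$. Conversely, a diffuse measure can be split in arbitrary proportions. Every point of $s[S]$ is therefore a limit of integrals of simple Borel functions with values in $S$, and the corresponding Borel partitions can be approximated by partitions into events. For the last assertion, $X$ is a uniform limit of simple variables with values in $S_X$. □

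The next lemma is the key step. It says that the singular part can be moved over the support without increasing the cost.

**Lemma 5.2.** *For every $z\in s[S_X]$ we have $c_X(\mathbb E(fX)+z)\le J(q)$.*

*Proof.* Since $c_X$ is l.s.c., we may assume $z=\sum_js(B_j)x_j$ as in Lemma 5.1. Fix $\delta>0$. The events $G_j=\{|X-x_j|<\delta\}$ have positive probability. Take $\eta>0$ with $2\eta<\min_j\mathbb P(G_j)$, and take $H$ as above.

We can choose successively disjoint events $F_j\subset G_j\setminus H$ with $\mathbb P(F_j)=\mathbb P(H\cap B_j)$. As $\mathbb P$ has no atoms, there is a vector $X'$ with the following properties:

- its law on $H\cap B_j$ is that of $X$ on $F_j$;
- its law on $F_j$ is that of $X$ on $H\cap B_j$;
- it equals $X$ elsewhere.

Then $X'$ has the law of $X$, so $c_X(q(X'))\le J(q)$. On $H\cap B_j$ we have $|X'-x_j|<\delta$. Therefore
$$|q(X')-\mathbb E(fX)-z|\le\delta\|s\|+2\|X\|_\infty\big(\eta+\mathbb E(|f|1_{X'\ne X})\big).$$
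Moreover $\mathbb P(X'\ne X)\le2\eta$. Let $\eta$ and then $\delta$ tend to zero, and use lower semicontinuity. □

Let $b_\pm$ be the total masses of the positive and negative parts of $s$. We call $q$ *saturated* if $b_+=\beta_+$ and $b_-=\beta_-$.

**Lemma 5.3.**

1. *We always have $b_\pm\le\beta_\pm$.*
2. *If $q$ is saturated, then $c^\rho_X(\mathbb E(fX))\le J(q)$ for every $X$.*
3. *If $s[S_\varepsilon]=O_\varepsilon$ for a symmetric sign $\varepsilon$, then $q$ is saturated.*

*Proof.* For real $Y$, the largest point of $s[S_Y]$ is $b_+\max Y-b_-\min Y$. Lemma 5.2 and (4.2) give
$$\mathbb E(fY)+(b_+-\beta_+)\max Y-(b_--\beta_-)\min Y-\Phi_\rho(Y)\le J(q).\tag{5.1}$$
Take $Y=\pm\lambda(1_B-\mathbb P(B))$ with $\lambda>0$, and let $\mathbb P(B)\downarrow0$. By Lemma 2.4(3), we get $\lambda(b_\pm-\beta_\pm)\le J(q)$. Since $\lambda$ is arbitrary, point 1 follows.

For point 2, take $Y=\langle\theta,X\rangle$ in (5.1) and maximize over $\theta$.

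For point 3, put $\beta=\beta_++\beta_-$. For $0<\theta<1$, let $x_\theta$ maximize $\theta x-c_\varepsilon(x)$. The maximum is at least $\theta\beta$, so $x_\theta\ge\beta$ and $c_\varepsilon(x_\theta)\le\theta x_\theta$. Hence $(1-\theta)x_\theta\le\Phi(\varepsilon)$. As $\theta\downarrow0$, the points $x_\theta$ thus have a cluster point in $O_\varepsilon\cap[\beta,\infty)$. So $b_++b_-=\max O_\varepsilon\ge\beta$, and point 1 forces both equalities. □

**Lemma 5.4.**

1. *We always have $s[S_X]\subset O_X$.*
2. *Let $c_X(x)<\infty$, and let $(Y^k)$ be an at most countable family of bounded random vectors. After replacing $X$ by a vector with the same law, there is a saturated $q$ such that*
$$q(X)=x,\qquad J(q)=c_X(x),\qquad s[S_{Y^k}]=O_{Y^k}\ \text{ for all }k.$$

*Proof.* If $X_1,X_2,\dots$ are independent copies of a bounded centered vector, then
$$\mathbb E(fX_i)\to0.\tag{5.2}$$
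This follows from Bessel's inequality when $f\in L^2$, and by density when $f\in L^1$.

Let $z\in s[S_X]$. Then $(z,\dots,z)\in s[(S_X)^n]$. Lemma 5.2, applied to $(X_1,\dots,X_n)$, and Lemma 3.1(2) give
$$\sum_{i=1}^nc_X(\mathbb E(fX_i)+z)\le J(q)\qquad\text{for all }n.$$
The terms of this series tend to zero. By (5.2) and lower semicontinuity, $c_X(z)=0$. This proves point 1.

For point 2, add $\varepsilon$ to the family $(Y^k)$. Realize $X$ together with copies $Y^k_i$, $i\ge1$, of each $Y^k$, all independent. Choose $z_i^k\in O_{Y^k}$ so that every point of $O_{Y^k}$ is a cluster point of $(z^k_i)_i$. These points cost nothing, so Proposition 3.2 gives $q$ with
$$q(X)=x,\qquad q(Y_i^k)=z_i^k,\qquad J(q)=c_X(x).$$
By Lemma 5.1, $z_i^k-\mathbb E(fY_i^k)=s(Y^k_i)$ belongs to the closed set $s[S_{Y^k}]$. By (5.2), this set contains $O_{Y^k}$. Point 1 gives equality, and Lemma 5.3(3) gives saturation. □

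**Proposition 5.5.** *There are $(\alpha_i)$ and $\gamma_\pm$, independent of $X$, such that $O_X=K_X$ for every $X$.*

*Proof.* Let $X$ and $Y$ have the same dimension. Lemma 5.4(2) gives one measure $s$ with $O_X=s[S_X]$, $O_Y=s[S_Y]$ and $\|s\|=\beta_++\beta_-$. In the Hausdorff distance, it follows that
$$d_H(O_X,O_Y)\le(\beta_++\beta_-)\,d_H(S_X,S_Y).\tag{5.3}$$

The space of nonempty compact subsets of $\mathbb R^d$ is separable. We can thus choose a countable family $(Y^k)$ whose supports are dense among the sets $S_X$ in each dimension. Lemma 5.4(2) gives one measure $s$ with $O_{Y^k}=s[S_{Y^k}]$ for all $k$. By (5.3) and the continuity of $S\mapsto s[S]$, we have $O_X=s[S_X]$ for every $X$. □

*Proof of necessity in Theorem 2.3.* By Proposition 5.5, it remains to show that $c_X=c^\rho_X\,\square\,\chi_{O_X}$.

Let $c_X(x)<\infty$. By Lemma 5.4(2), take a saturated $q$ with $q(X)=x$, $J(q)=c_X(x)$ and $s[S_X]=O_X$. Put $y=\mathbb E(fX)$. Then $x-y=s(X)\in O_X$, and $c^\rho_X(y)\le c_X(x)$ by Lemma 5.3(2). This proves
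$$c^\rho_X\,\square\,\chi_{O_X}\le c_X .$$

For the reverse inequality, fix $\theta$ and put $Y=\langle\theta,X\rangle$. Apply the same construction to a point $x$ which maximizes $\langle\theta,x\rangle-c_X(x)$. Then
$$\Phi(Y)=\langle\theta,y\rangle+s(Y)-J(q),\qquad s(Y)\le\beta_+\max Y-\beta_-\min Y=\Phi(Y)-\varphi_X(\theta).$$
Consequently
$$\varphi_X(\theta)\le\langle\theta,y\rangle-J(q)\le\langle\theta,y\rangle-c^\rho_X(y)\le\varphi_X(\theta).$$
Equality holds throughout. Hence $J(q)=c^\rho_X(y)$ and, since $\varphi_X$ is differentiable, $y=\nabla\varphi_X(\theta)$. Lemma 5.2 now gives
$$c_X(\nabla\varphi_X(\theta)+z)\le c_X^\rho(\nabla\varphi_X(\theta))\qquad\text{for all }z\in O_X .$$
This holds for every $\theta$. By Lemma 2.4(2), $c_X(\cdot+z)\le c^\rho_X$ for every $z\in O_X$, which is the required inequality. □

*Proof of uniqueness in Theorem 2.3.* Dirac masses determine $\kappa$, which we again take to be zero. Taking the Fenchel transform of (2.1) and using Proposition 4.4 determines $\rho$ and the numbers $\beta_\pm=\gamma_\pm+\sum_i\alpha_i^\pm$. By Lemma 2.4(1), the sets $K_X=O_X$ are determined too.

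Apply this to the uniform law on the canonical basis of $\mathbb R^n$. Up to a known translation, the resulting set is the set $Q_n$ of vectors $(z_1,\dots,z_n)$ obtained by distributing, among $n$ cells, the indivisible masses $\alpha_i$ and the divisible masses $\gamma_+$ and $-\gamma_-$. The equality $\sum_j|z_j|=\beta_++\beta_-$ holds exactly when no cell receives masses of both signs. For $b>0$ we claim that
$$\min\Big\{\sum_j(z_j-b)^+:\ n\ge1,\ z\in Q_n,\ \sum_j|z_j|=\beta_++\beta_-\Big\}=\sum_i(\alpha_i-b)^+ .$$

The inequality $\ge$ follows from the superadditivity of $u\mapsto(u-b)^+$ on $[0,\infty)$. To reach equality, give its own cell to each $\alpha_i>b$, split the remaining positive mass into finitely many cells of mass at most $b$, and put all the negative mass in one more cell.

The second derivative in $b$ of the right side is $\sum_{\alpha_i>0}\delta_{\alpha_i}$. The positive $\alpha_i$ are thus determined with their multiplicities. The negative ones are determined in the same way, and then so are $\gamma_\pm$. □

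## 6 Conditioning, Order and Irreversibility

We now drop the normalization $\kappa=0$. Thus $\Phi(X)=\mathcal F(c_X)(1)=\kappa\mathbb EX+\int\psi_a(X)\bar\rho(da)$.

**Corollary 6.1.** *If $c_X$ has a unique minimizer for one nonconstant $X$, then all the costs of the duality are convex, and $c_Y=c_Y^\rho(\cdot-\kappa\mathbb EY)$ for every $Y$.*

*Proof.* The set of minimizers is $\kappa\mathbb EX+K_X$. It is a single point only if $\gamma_\pm=0$ and the family $(\alpha_i)$ is empty. □

As in [1], define the *value* of a real variable by $\mathbb V(X)=\inf_x[x+c_X(x)]=-\Phi(-X)$. Let $\mathbb V_B(X)$ be the value computed from the conditional law of $X$ given the event $B$.

**Definition 6.2.** A duality is *compatible with conditioning* if
$$\mathbb V(X)=\mathbb V\big(\mathbb V_B(X)1_B+\mathbb V_{B^c}(X)1_{B^c}\big)$$
for every bounded real $X$ and every event $B$ with $0<\mathbb P(B)<1$.

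**Theorem 6.3.** *Let $T$ be a duality for which some cost takes a value other than $0$ and $+\infty$. Then $T$ is compatible with conditioning if and only if $T=h\,\mathcal C$ for some $h>0$.*

*Proof.* For $T=h\mathcal C$ we have $\mathbb V(X)=-h\log\mathbb Ee^{-X/h}$, and the identity holds.

Conversely, suppose that it holds. Then $\Phi$ satisfies the same identity. The hypothesis on $T$ means that $\rho\ne0$. Taking $B$ independent of $X$ gives $\Phi(X)=\kappa\Phi(X)$, so $\kappa=1$.

Let $X$ be nonconstant and put $Z=X-\Phi(X)$, so that $\Phi(Z)=0$. Let $Z_p=Z1_B$, where $B$ is independent of $Z$ and has probability $p\in(0,1)$. Compatibility gives $\Phi(Z_p)=0$. Thus $\int\psi_a(Z_p)\bar\rho(da)=-p\,\mathbb EZ$ is affine in $p$.

Each $\psi_a(Z_p)$ is concave in $p$. It is affine for $a=\pm\infty$, while
$$\psi_0(Z_p)=\tfrac12\big(p\,\mathbb EZ^2-p^2(\mathbb EZ)^2\big),\qquad\psi_a(Z_p)=\frac{1+|a|}{a^2}\Big(\log\big(1+p(\mathbb Ee^{aZ}-1)\big)-ap\,\mathbb EZ\Big).$$
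For finite $a$, the concavity is strict unless $k_a(Z)=0$. It follows that $k_a(X)=\Phi(X)$ for $\rho$-almost every $a$.

Since $k_a(X)$ is strictly increasing in $a$, the measure $\rho$ is concentrated at one point $a_0$, and $\Phi=k_{a_0}$. We have $a_0>0$, because $\Phi(X)>\mathbb EX$. The uniqueness in Proposition 4.4 gives $\bar\rho=\frac{a_0}{1+a_0}\delta_{a_0}$. Hence $\beta_\pm=0$, and (2.1) becomes $T=\mathcal C/a_0$. □

Write $\mathcal M^p_{m,\sigma}(x)=\frac1p|(x-m)/\sigma|^p$. As in [1], a cost on $\mathbb R$ is *of order $p$* if its l.s.c. convex hull equals $\mathcal M^p_{m,\sigma}(x)+o(|x-m|^p)$ near a unique minimizer $m$, where we require $\sigma>0$.

**Theorem 6.4.** *If a duality sends a compactly supported law on $\mathbb R$ to a cost of order $p$, then $p\ge2$. For each $p\ge2$, some duality sends every such law, other than a Dirac mass, to a cost of the form $\mathcal M^p_{m,\sigma}$.*

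*Proof.* If $c_X$ is of order $p$, then Corollary 6.1 applies and $\rho\ne0$. The log-Laplace transform of $X$ has a positive second derivative. Restricting $\rho$ to a bounded interval of positive mass, we find $k>0$ with $\varphi_X(\theta)\ge k\theta^2$ for $|\theta|\le1$. By convexity, $\varphi_X(\theta)\ge k|\theta|$ for $|\theta|\ge1$. Hence $c^\rho_X(x)\le x^2/(4k)$ for $|x|\le k$, which forces $p\ge2$.

For $p=2$, take $\rho=\delta_0$. For $p>2$, let $p'=p/(p-1)\in(1,2)$ and take
$$\rho(da)=|a|^{1-p'}(1+|a|)^{-1}da.$$
This measure is finite. A change of variable gives $\varphi_X(\theta)=|\theta|^{p'}\varphi_X(1)$, whose Fenchel transform has the required form. □

**Theorem 6.5.** *Let $T'$ send every tight cost density on $\mathbb R^d$, for every $d$, to a probability measure on $\mathbb R^d$. Suppose that $T'$ commutes with linear images and that $T'(c\,\square\,c')=T'(c)*T'(c')$. Then $T'(c)=\delta_0$ for all $c$.*

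*Proof.* By taking projections, it is enough to treat $d=1$. Suppose first that $c(0)=0$. Define $c_n$ on $\mathbb R^n$ by $c_n(ue_j)=c(u)$ on the coordinate axes and $c_n=+\infty$ elsewhere. For every nonempty set of indices $I$, the image of $c_n$ by $x\mapsto\sum_{j\in I}x_j$ is $c$.

Let $(X_1,\dots,X_n)$ have law $T'(c_n)$. Let $X$ have law $T'(c)$ and Fourier transform $\omega$. Every nonempty subsum of the $X_j$ has the law of $X$. By Hölder's inequality,
$$\big|2^{-n}+(1-2^{-n})\omega(\theta)\big|=\Big|\mathbb E\prod_{j=1}^n\frac{1+e^{i\theta X_j}}2\Big|\le\mathbb E|\cos(\theta X/2)|^n .$$
Letting $n\to\infty$ gives $|\omega(\theta)|\le\mathbb P(\theta X\in2\pi\mathbb Z)$. The right side equals $\mathbb P(X=0)$ for all but countably many $\theta$. Letting $\theta\to0$ shows that $X=0$.

A general $c$ with minimizer $m$ equals $\chi_m\,\square\,c(m+\cdot)$. The identity $\chi_m\,\square\,\chi_{\{0,-m\}}=\chi_{\{0,m\}}$ gives $T'(\chi_m)=\delta_0$, which completes the proof. □

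**Remark 6.6.** Tightness cannot be omitted from Theorem 2.3. The function $\chi$ of the affine hull of the support satisfies both conditions of Definition 2.2.

**Remark 6.7.** The conditions in dimension one alone are not enough either. For a bounded real $X$, let $v(X)=\sum|\zeta|^{-4}$, where $\zeta$ runs over the complex zeros of the Laplace transform, with multiplicity. By Hadamard's theorem, $v(X)$ is finite, and it is positive unless $X$ is constant. The costs $\mathcal F(\theta\mapsto v(X)\theta^4)$ satisfy both conditions on $\mathbb R$. They are of order $4/3$, so by Theorem 6.4 they do not come from a duality.

## 7 Unbounded Random Variables

Let $L$ be either $L^p(\Omega)$, with $1\le p<\infty$, or the space $L^{\exp}$ of variables such that $\mathbb Ee^{\lambda|X|}<\infty$ for all $\lambda$. The latter has the norm $\inf\{\sigma>0:\mathbb Ee^{|X|/\sigma}\le2\}$. In both cases $L$ is a Banach space in which $L^\infty$ is dense. A *duality on $L$* is defined as in Definition 2.2, for the laws of vectors with coordinates in $L$.

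**Theorem 7.1.** *The dualities on $L$ such that $c_X(\mathbb EX)=0$ for all $X$ are exactly the maps $c_X=c^\rho_X(\cdot-\mathbb EX)$, where*

1. *$\rho$ is a finite positive measure with compact support, if $L=L^{\exp}$;*
2. *$\rho$ is a nonnegative multiple of $\delta_0$, if $L=L^p$ with $p\ge2$;*
3. *$\rho=0$, if $L=L^p$ with $1\le p<2$.*

*Proof.* For these $\rho$, the function $\varphi_X$ is finite, convex and nonnegative, and it vanishes at $0$. The argument of Section 2 shows that the formula defines a duality of the required kind.

Conversely, take such a duality and translate its costs so that $c_X(0)=0$ for all $X$. Lemma 3.1 and Proposition 3.2 hold on $L$ with the same proofs.

We claim that $N_t(X)\le C_t\|X\|_L$ for some constant $C_t$. Otherwise there are independent variables $X_k$ with $\|X_k\|_L\le2^{-k}$ and $N_t(X_k)\ge k$. Their sum $Y$ belongs to $L$, and $c_Y=c_{X_k}\,\square\,c_{Y-X_k}\le c_{X_k}$. Then $N_t(Y)\ge k$ for every $k$, which contradicts tightness.

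The forms $q$ with $J(q)\le t$ therefore have norm at most $C_t$. By (3.1), each set $\{c_X\le t\}$ depends continuously on $X$ in the Hausdorff distance. The duality is thus determined by its restriction to $L^\infty$, to which Theorem 2.3 applies. It remains to identify the parameters.

For bounded $X$ we have $N_0(X)=\beta_+\max X^\circ-\beta_-\min X^\circ\le C_0\|X\|_L$. Taking $X=\pm1_B$ with $\mathbb P(B)\downarrow0$ gives $\beta_\pm=0$. Hence $c_X=c_X^\rho$ for bounded $X$.

Put $r=1/(1+C_1)$. If $X$ is bounded and $\|X\|_L\le r$, then $N_1(X)<1$, so $c_X(1)>1$. By convexity, $c_X(x)\ge x$ for $x\ge1$. Hence $\Phi_\rho(X)\le1$.

Let $Y$ be a symmetric variable whose truncations $Y1_{|Y|\le n}$ all have norm at most $r$. Monotone convergence gives $\int\psi_a(Y)\rho(da)\le1$, where infinite values of $\psi_a(Y)$ are allowed.

For $L^{\exp}$, take a two-sided exponential law of small scale. Then $\psi_a(Y)=+\infty$ for large $|a|$, so $\rho$ has compact support. For $L^p$, take $Y$ of small norm with no exponential moment, which shows that $\rho$ is concentrated at $0$. If $p<2$, we can also give $Y$ infinite variance, and then $\rho=0$. □

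**Remark 7.2.** We do not classify the dualities on the larger class of laws whose Laplace transform is only assumed finite near the origin.

**Notes and Comments.** The decision calculus used here, including tightness, values and costs of order $p$, is that of Akian, Quadrat and Viot [1]. They present the Cramér transform as a morphism from convolution to inf-convolution and trace the earlier history. The use of a smooth Fenchel transform to identify a cost, as in Lemma 2.4(2), is the Gärtner–Ellis idea recalled in their Section 6. Stein and Samuelson [17] give a functorial form of the correspondence for Gaussian laws. Neither paper classifies the possible correspondences.

Scalar homomorphisms of convolution semigroups are studied by Ruzsa and Székely [16] and by Mattner [12]. The closest result is that of Mu, Pomatto, Strack and Tamuz [13]. They show that a normalized additive statistic of bounded variables which is monotone for stochastic dominance is a mixture of the $k_a$. Lemma 4.3 and Proposition 4.4 adapt their method to the convex order, and rest on their comparison theorem, which is closely related to work of Aubrun and Nechita [2] and Fritz [4]. Here finiteness and convex-order monotonicity are deduced from the two algebraic conditions. Moreover, a scalar representation gives only the convex hull of the cost, and the rest requires Section 5.

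For real-valued statistics assumed monotone in the convex order, Pomatto, Strack and Tamuz [14] and Whitmeyer [19] characterize the variance. The threshold $p=2$ in Theorem 7.1, and the device of summing independent small variables, appear in [19]. Theorem 6.3 parallels the characterization of the entropic risk measure by Kupper and Schachermayer [10], which assumes monotonicity.

Hofstätter and Knoerr [6] classify the continuous, additive, linearly equivariant endomorphisms of finite convex functions by an integral similar to $\varphi_X$, with a compactly supported measure. Gardner, Hug and Weil [5] use covariance under projections to classify operations on convex sets. Formula (2.1) also resembles Kallenberg's representation of processes with exchangeable increments [8], with the $\alpha_i$ in the role of the jumps.

Proposition 3.2 is a projective limit of costs in the manner of Dawson and Gärtner [3]. Sharper decompositions into uniform variables than the one in Proposition 3.3 are due to Mao, Wang and Wang [11]. The passage from law invariance and convexity to convex-order monotonicity is familiar for risk measures [7]. The decomposition of $q$ in Section 5 is that of Yosida and Hewitt [20].
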